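# No Trade-off Is Needed: Exact Private Recovery of a Shared Linear Representation at Additive Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ clients each hold $m$ noiseless samples of a linear model in dimension $d$, and that the models share a $k$-dimensional representation. Shen et al. (2023) learn this representation under user-level $(\epsilon,\delta)$-differential privacy with error $\tilde O(\kappa\mu^2k^{1.5}d/(n\epsilon))$, where $\kappa$ is a condition number and $\mu$ is the incoherence. We show that, in the same model, the error can be zero. Our algorithm solves polynomially many convex programs of polynomial size, and it recovers the representation exactly once $m\ge\tilde\Omega(\mu^2k)$ and
$$n\ \gtrsim\ \mu^2k\Big(\tilde O(1+d/m)+\sqrt{1+d/m}\cdot\frac{\log(1/\delta)}{\epsilon}\Big).$$
The first term is necessary even without privacy, up to logarithmic factors. Exhaustive search removes the square-root factor from the second term, and we prove a matching lower bound. The main tool is a certificate of exact recovery whose strength is efficiently computable and changes by at most two when one client's data are replaced arbitrarily.

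## 1 Introduction

Clients with different prediction tasks can often share a representation and keep their own heads. If the representation is learned under user-level differential privacy (DP), each client can then fit its head locally at no further privacy cost. The basic theoretical model for this approach is linear representation learning (LRL).

Shen et al. (2023) analyze their algorithm CENTAUR in noiseless LRL. By their Theorem 5.1 and Corollary 5.1, it reaches error $\epsilon_a$ with privacy budget $\epsilon$ if
$$\epsilon_a\cdot\epsilon\ \ge\ \tilde\Omega(\kappa\mu^2k^{1.5}d/n).\tag{1}$$
This trade-off comes from adding Gaussian noise to a $d\times k$ matrix. However, noiseless data determine the representation exactly, even after many clients are removed. It is therefore natural to test this stability privately and release the representation with no noise.

The difficulty is to make the test efficient. A single client can change the Gram matrix of the features by about $d/m$ times the average contribution of a client, in operator norm. A test based on this worst case multiplies the required number of clients by $\log(1/\delta)/\epsilon$. So does splitting the clients into groups and voting.

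**Contributions.** Write $D=1+d/m$.

1. We give an efficient algorithm, CertRep, that replaces (1) by
$$\epsilon_a=0\quad\text{whenever}\quad \epsilon\ \gtrsim\ \mu^2k\sqrt D\,\log(1/\delta)/n$$
(Corollary 5.1). Up to logarithms, this budget is smaller by a factor $\kappa\sqrt{kd\min(m,d)}$ than the budget at which (1) first gives a nontrivial error. The local sample requirement also drops, from $\max(k^2,k^4d/n)$ to $\max(k,kd/n)$, up to factors of $\mu$ and logarithms.
2. We show that the optimal number of clients for private exact recovery is $\mu^2k\big(\tilde\Theta(D)+\Theta(\log(1/\delta)/\epsilon)\big)$ (Theorems 5.3 and 5.4). CertRep attains it up to logarithms when $\log(1/\delta)/\epsilon\le\sqrt D$ or $m\ge d$.
3. We give evidence that the square root reflects a computational barrier, by a reduction from detecting a sparse vector in a random subspace (Proposition 5.1).

The table lists numbers of clients. It treats $k,\mu,\kappa$ as constants and omits logarithms.

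| Method | Error | Clients | Efficient |
|---|---|---|---|
| Jain et al. (2021), as quoted by Shen et al. | $\epsilon_a$ | $d^{1.5}/(\epsilon\epsilon_a)$ | yes |
| Shen et al. (2023) | $\epsilon_a$ | $d/(\epsilon\epsilon_a)$ | yes |
| Snedeker et al. (2025), given a warm start | $\epsilon_a$ | $d/(\epsilon\epsilon_a)+d/(m\epsilon_a^2)$ | yes |
| Subsample-and-aggregate with an exact solver | $0$ | $D/\epsilon$ | yes |
| **Corollary 5.1** | $0$ | $D+\sqrt D/\epsilon$ | yes |
| **Theorem 5.3** (optimal) | $0$ | $D+1/\epsilon$ | no |

### 1.1 Related Work

Non-private LRL is studied by Tripuraneni et al. (2021) and Collins et al. (2021), and Cai et al. (2026) give sharp rates for noisy labels. Private LRL was introduced by Jain et al. (2021). The best guarantees known to us are those of Shen et al. (2023) and Snedeker et al. (2025). The latter allow label noise, and for noiseless labels their privacy term has the same order as in (1).

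Releasing a stable value after a private test is due to Dwork and Lei (2009). Smith and Thakurta (2013) make such a test efficient for the Lasso through its optimality conditions. Singhal and Steinke (2021) privately recover a subspace exactly from points that lie in it. Their setting corresponds to $m\ge d$, where each client can compute its own regressor. For $m<d$, a client knows only an affine space that meets the unknown subspace. Kaplan et al. (2024) study private algorithms for worst-case linear systems.

Among generic transformations, subsample-and-aggregate (Nissim et al., 2007) is efficient but has multiplicative cost. Linder et al. (2025) obtain additive cost in time $n^{O(\log(1/\delta)/\epsilon)}$, and Brown et al. (2026) interpolate between the two for monotone statistics. Our Theorem 5.3 is a brute-force result of this kind. Our main contribution is the efficient algorithm.

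Several ingredients are borrowed.

- The convex program is a robust variant of multi-task feature learning (Argyriou et al., 2008) and of the spectral $k$-support norm (McDonald et al., 2014). We use the curvature argument of Vu et al. (2013).
- Dual certificates that tolerate corrupted columns appear in Chen et al. (2016). We build ours with the golfing scheme of Gross (2011), and repair it with a Kashin-type representation (Lyubarskii and Vershynin, 2010).
- Pairwise filtering for privacy appears in Tsfadia et al. (2022). The stability of our filter is the alternating-path property of greedy matching (Karp et al., 1990).
- Low-sensitivity scores based on moment relaxations appear in Hopkins et al. (2023).

## 2 Notations and Background on Privacy

**Notations.** The norm $\|\cdot\|$ is the Euclidean or operator norm, and $[q_i]$ is the matrix with columns $q_i$. For a column-orthonormal $B\in\mathbb R^{d\times k}$, write $P=BB^\top$ and $P^\perp=I_d-P$. The error of $B$ is $\mathrm{dist}(B,B^*)=\|P^\perp B^*\|=\|P-P^*\|$. The letters $c,C$ denote positive constants that depend only on the sub-Gaussian constant in Assumption 5.1.

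**User-level DP.** Two datasets are neighbors if they differ in the entire data of one client. An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal M(S)\in E]\le e^\epsilon\Pr[\mathcal M(S')\in E]+\delta$$
for all neighbors $S,S'$ and all events $E$. The datasets need not follow any model. If $S$ and $S'$ differ in at most $g$ clients, iterating the definition gives
$$\Pr[\mathcal M(S)\in E]\le e^{g\epsilon}\big(\Pr[\mathcal M(S')\in E]+\delta/\epsilon\big).\tag{2}$$

**Threat model.** We use the billboard model, as do the earlier works on private LRL. A trusted server publishes a DP message, and each client computes its head from that message and its own data. Our server computes on the local datasets, whereas CENTAUR's needs only aggregated updates.

## 3 Problem Formulation

Let $1\le k<d$. Client $i\in[n]$ holds pairs $(x_{ij},y_{ij})$, $j\in[m]$, with
$$y_{ij}=\langle x_{ij},B^*w_i^*\rangle .$$
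The column-orthonormal matrix $B^*\in\mathbb R^{d\times k}$ and the heads $w_i^*\in\mathbb R^k$ are fixed and unknown. Let $s_1\ge\dots\ge s_k>0$ be the singular values of $[w_i^*]/\sqrt n$, and let $\kappa=s_1/s_k$.

The algorithm knows $s_k$ and a number $\mu$ with $\max_i\|w_i^*\|\le\mu\sqrt k s_k$. CENTAUR uses the same quantities to set its clipping threshold. Put $K=\mu^2k$ and $w_i=w_i^*/(\sqrt Ks_k)$. Let $X_i\in\mathbb R^{m\times d}$ have rows $x_{ij}^\top/\sqrt m$, and let $y_i\in\mathbb R^m$ have entries $y_{ij}/(\sqrt{mK}s_k)$. Then
$$y_i=X_iB^*w_i,\qquad \|w_i\|\le1,\qquad \sum_iw_iw_i^\top\succeq\frac nK I_k.\tag{3}$$
Taking traces shows that $K\ge k$. Our upper bounds use nothing about the heads beyond (3). The goal is to publish $P^*=B^*B^{*\top}$.

Fix $\epsilon\in(0,1]$, $\delta\in(0,1/3]$ and a failure probability $\zeta\in(0,1/3]$. Set
$$L=\log\frac{nmd}\zeta,\qquad t=\Big\lceil3+\frac3\epsilon\log\frac1{\delta\zeta}\Big\rceil,\qquad \Lambda=\frac n{4K},\qquad \alpha=C_1D,\qquad \beta=C_1\sqrt D,$$
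where $C_1\ge1$ is the constant in Lemma D.1.

## 4 Differentially Private Exact Representation Learning

CertRep filters the clients, solves a convex program, and tests how strongly the solution is certified.

**Filter.** Call a family $I$ of clients *compatible* if
$$\|X_i\|^2\le\alpha,\qquad\|y_i\|\le2,\qquad\|X_iX_j^\top\|\le\beta\qquad\text{for all } i,j\in I,\ i\ne j.$$
The filter first discards every client that violates one of the first two bounds. It then visits the pairs $i<j$ in lexicographic order. If both clients are still present and violate the third bound, it discards both.

**Convex program.** Let $\mathcal F=\{M:0\preceq M\preceq I_d,\ \mathrm{tr}\,M=k\}$. Define the convex functions
$$f_i(M)=\max_{\|a\|\le10}\big\{2\langle a,y_i\rangle-a^\top X_iMX_i^\top a\big\},\qquad f_I=\sum_{i\in I}f_i.\tag{4}$$

**Certificate.** Fix a family $I$ and a rank-$k$ projector $P=BB^\top$. Client $i\in I$ is *fitted* if $\sigma_{\min}(X_iB)\ge1/2$ and $y_i=X_iBw_i$ for some $w_i$ with $\|w_i\|\le1$. This $w_i$ is unique, and for $B=B^*$ it is the head in (3). Let $F$ be the set of fitted clients.

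For $i\in F$, let $\Pi_i$ project $\mathbb R^m$ onto the orthogonal complement of the range of $X_iB$. On the space $\mathcal H=\{Z\in\mathbb R^{d\times k}:B^\top Z=0\}$, define
$$A_iZ=\Pi_iX_iZw_i,\qquad\text{with adjoint}\qquad A_i^*c=X_i^\top\Pi_ic\,w_i^\top.$$

We next relax the operation of deleting $\ell$ clients. Let $\mathcal Y_\ell^p(F)$ be the set of positive semidefinite (PSD) block matrices $(Y_{ij})_{i,j\in\{0\}\cup F}$ whose blocks are symmetric PSD $p\times p$ matrices satisfying
$$\mathrm{tr}\,Y_{00}=1,\qquad Y_{0i}=Y_{ii},\qquad\sum_{j\in F}Y_{ij}\preceq\ell\,Y_{ii}\qquad(i\in\{0\}\cup F).$$
The intended solutions are $Y_{ij}=\chi_i\chi_jzz^\top$, where $z$ is a unit vector, $\chi_0=1$, and $(\chi_i)_{i\in F}$ indicates the deleted clients.

With $p=\dim\mathcal H$, and for any matrices $(R_i)_{i\in F}$, define
$$\psi_\ell(F)=\min_{Y\in\mathcal Y^p_\ell(F)}\sum_{i\in F}\langle A_i^*A_i,\,Y_{00}-Y_{ii}\rangle,$$
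$$\rho_\ell\big((R_i)_{i\in F}\big)^2=\max_{Y\in\mathcal Y^1_\ell(F)}\sum_{i,j\in F}(1-Y_{ii}-Y_{jj}+Y_{ij})\langle R_i,R_j\rangle.$$
Both are semidefinite programs. If $Y_{ij}=\langle\xi_i,\xi_j\rangle$, the last sum equals $\|\sum_iR_i\otimes(\xi_0-\xi_i)\|_F^2$. Thus $\rho_\ell$ is a maximum of seminorms, and is convex.

Let $\varphi_\ell(F)$ be the maximum of $\sum_{i\in F}\omega_i$ over $\omega_i\in[0,1]$ and $a_i\in\mathbb R^m$, subject to the convex constraints
$$\begin{gathered}B^\top X_i^\top a_i=\omega_iw_i,\qquad\|a_i\|\le7,\\ \big\|[P^\perp X_i^\top a_i]\big\|\le\tfrac12\sqrt\Lambda,\qquad\rho_\ell\big((P^\perp X_i^\top a_iw_i^\top)_{i\in F}\big)\le\tfrac12\sqrt{t\Lambda}.\end{gathered}\tag{5}$$

**Definition 4.1.** For $\ell\in\{0,\dots,t\}$, the projector $P$ *has level $\ell$ on $I$* if
$$\min\Big\{\lambda_{\min}\Big(\sum_{i\in F}w_iw_i^\top\Big)-\Lambda,\ \ \psi_\ell(F)-\Lambda,\ \ \varphi_\ell(F)-|I|+t\Big\}\ \ge\ \ell.\tag{6}$$

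The definition does not depend on the choice of basis $B$. The sets $\mathcal Y^p_\ell$ grow with $\ell$, so the left side of (6) is nonincreasing in $\ell$. Each level therefore implies all lower levels.

**Algorithm 1 (CertRep).**

1. Run the filter, and let $I$ be the surviving family.
2. Compute a minimizer $\hat P$ of $f_I$ over $\mathcal F$, breaking ties by a fixed rule.
3. If $\hat P$ is a projector that has some level on $I$, let $h$ be its largest level. Otherwise let $h=0$.
4. Publish $\hat P$ if $h+\mathrm{Lap}(3/\epsilon)\ge3+\frac3\epsilon\log\frac1\delta$. Otherwise publish $\perp$.

The algorithm solves $O(t)$ convex programs of size $\mathrm{poly}(n,m,d)$, and $t\le n$ in all our results. For real-valued data we treat these programs as solved exactly. Appendix F gives a version with polynomial bit complexity for rational instances.

## 5 Guaranteed Removal of the Utility-Privacy Trade-off

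### 5.1 Analysis of CertRep

**Assumption 5.1.** The $x_{ij}$ are independent, with mean zero, covariance $I_d$, and sub-Gaussian norm bounded by a constant.

**Assumption 5.2.** The heads satisfy $\max_i\|w_i^*\|\le\mu\sqrt ks_k$, so that (3) holds.

**Assumption 5.3.** For a sufficiently large $C$, we have $m\ge CL^2(K+L)$ and $n\ge CL^2KD$.

The first two assumptions are those of Shen et al. Under their convention $n\ge m$, the third reads $m\ge\tilde\Omega(\mu^2\max(k,kd/n))$.

**High level idea.** The vectors $a_i$ in (5) form an approximate dual certificate for $P$. In a compatible family, any $t$ clients together have Gram matrix of norm at most $\alpha+\beta t$, which is much less than $\alpha t$ when $D$ is large. If $\alpha+\beta t\ll\Lambda$, the other clients can cancel their effect on the certificate, so level $0$ already forces $\hat P=P$. Higher levels certify that this remains true after further changes, and the relaxation ensures that inserting or deleting a client costs at most one level. Finally, on data from the model, $P^*$ has level $t$.

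Both theorems below use the following condition on the public parameters:
$$\alpha+\beta t\le10^{-6}\Lambda.\tag{7}$$

**Theorem 5.1 (Utility).** Under Assumptions 5.1–5.3 and (7), CertRep publishes exactly $P^*$ with probability at least $1-\zeta$. On the same event, every client recovers $B^*w_i^*$ exactly by least squares on the range of $P^*$.

**Theorem 5.2 (Privacy).** Under (7), CertRep is user-level $(\epsilon,\delta)$-DP on all datasets.

The proofs are in Appendices D and C, respectively.

**Corollary 5.1.** Under Assumptions 5.1–5.3, CertRep is $(\epsilon,\delta)$-DP and has error $\epsilon_a=0$ with probability at least $1-\zeta$, provided that
$$\epsilon\ \ge\ \frac{C\mu^2k\sqrt{1+d/m}\,\log(1/(\delta\zeta))}{n}.$$

*Proof.* Assumption 5.3 gives $\alpha\le10^{-6}\Lambda/2$. The displayed bound gives $\beta t\le10^{-6}\Lambda/2$. Hence (7) holds. ∎

**Remark 5.1.** CENTAUR also satisfies Rényi DP, which is incompatible with exact recovery. Under Rényi DP all output distributions are mutually absolutely continuous, so they share one countable set of atoms. A projector outside that set is never published with positive probability.

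### 5.2 Optimality

The next three results are proved in Appendix E.

**Theorem 5.3 (Upper bound).** There is an $(\epsilon,\delta)$-DP algorithm, solving $n^{O(t)}$ convex programs, with the following guarantee. Under Assumptions 5.1–5.3, if $n\ge CK\log(1/(\delta\zeta))/\epsilon$, it publishes $P^*$ with probability at least $1-\zeta$.

**Theorem 5.4 (Lower bound).** Let $K\ge k$, let $n/K$ be a positive integer, and let $d\ge k+7$ and $0\le\epsilon_a\le1/10$. Suppose that an algorithm has error at most $\epsilon_a$ with probability at least $2/3$ on every instance of (3) with standard Gaussian features. Then
$$n>\frac{K(d-k)}{8m}.$$
If the algorithm is $(\epsilon,\delta)$-DP, then also
$$n\ \ge\ \frac K\epsilon\Big(\min\Big\{\log\frac\epsilon\delta,\ (d-k)\log\frac1{5\epsilon_a}\Big\}-\log3\Big).$$

For $\epsilon_a=0$, the second entry of the minimum is infinite. Take $d\ge2k$, $\delta\le(\epsilon/10)^2$ and constant $\zeta$. Then the privacy terms in Theorems 5.3 and 5.4 agree up to a constant, and the total numbers of clients agree up to $O(L^2)$.

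**Proposition 5.1 (Reduction from sparse vectors).** Let $k=1$. Suppose that an $(\epsilon,\delta)$-DP algorithm recovers $\mathrm{span}(\theta)$ with probability at least $0.9$ whenever the features are standard Gaussian and all clients share a regressor $\theta$ with $\|\theta\|\in[1/2,1]$. Then one call to the algorithm gives a test on $nm\times d$ matrices $X$ with two properties:

- It accepts a standard Gaussian matrix with probability at least $0.9$.
- It accepts with probability at most $0.1$ if, for some $v\ne0$, the vector $Xv$ has at most $\epsilon^{-1}\log(\epsilon/(10\delta))$ nonzero entries.

Mao and Wein (2021) prove a low-degree lower bound for detecting a planted vector with $g$ nonzero entries when $g\gg(nm)^{3/2}/d$. Take $m$ polylogarithmic, $n=\tilde\Theta(d)$ and $\delta\le(\epsilon/10)^2$. CertRep then handles $\log(1/\delta)/\epsilon$ up to $\tilde\Theta(\sqrt d)$. An efficient algorithm that handled $d^{1/2+c}$ would solve the detection problem in this apparently hard regime. This is evidence of hardness, not an unconditional lower bound.

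**Conclusion.** In noiseless LRL, approximate DP need not cost any accuracy. For budgets down to $\log(1/\delta)/\sqrt D$, it also costs at most logarithmic factors in the number of clients, even for an efficient algorithm. We do not determine the best efficient bound for smaller budgets. Our method relies on noiseless labels, and we do not know whether it can be implemented using only aggregated gradients.

## References

- A. Argyriou, T. Evgeniou, M. Pontil. Convex multi-task feature learning. *Machine Learning*, 2008.
- G. Brown, E. Linder, M. Majid, V. Singhal. Privately estimating monotone statistics in polynomial time. arXiv:2605.27912, 2026.
- T. Cai, A. Chakraborty, S. Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.
- Y. Chen, H. Xu, C. Caramanis, S. Sanghavi. Matrix completion with column manipulation. *IEEE Trans. Inf. Theory*, 2016.
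- L. Collins, H. Hassani, A. Mokhtari, S. Shakkottai. Exploiting shared representations for personalized federated learning. ICML, 2021.
- C. Dwork, J. Lei. Differential privacy and robust statistics. STOC, 2009.
- D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory*, 2011.
- S. Hopkins, G. Kamath, M. Majid, S. Narayanan. Robustness implies privacy in statistical estimation. STOC, 2023.
- P. Jain, J. Rush, A. Smith, S. Song, A. Thakurta. Differentially private model personalization. NeurIPS, 2021.
- H. Kaplan, Y. Mansour, S. Moran, U. Stemmer, N. Tur. On differentially private linear algebra. arXiv:2411.03087, 2024.
- R. Karp, U. Vazirani, V. Vazirani. An optimal algorithm for on-line bipartite matching. STOC, 1990.
- E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. STOC, 2025.
- Y. Lyubarskii, R. Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Inf. Theory*, 2010.
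- C. Mao, A. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, 2021.
- A. McDonald, M. Pontil, D. Stamos. Spectral $k$-support norm regularization. NeurIPS, 2014.
- K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC, 2007.
- Z. Shen, J. Ye, A. Kang, H. Hassani, R. Shokri. Share your representation only: guaranteed improvement of the privacy-utility tradeoff in federated learning. ICLR, 2023.
- V. Singhal, T. Steinke. Privately learning subspaces. NeurIPS, 2021.
- A. Smith, A. Thakurta. Differentially private feature selection via stability arguments, and the robustness of the Lasso. COLT, 2013.
- C. Snedeker, X. Zhou, R. Bassily. Private model personalization revisited. arXiv:2506.19220, 2025.
- N. Tripuraneni, C. Jin, M. Jordan. Provable meta-learning of linear representations. ICML, 2021.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
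- E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour, U. Stemmer. FriendlyCore: practical differentially private aggregation. ICML, 2022.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- V. Vu, J. Cho, J. Lei, K. Rohe. Fantope projection and selection. NeurIPS, 2013.

## A More on Preliminaries

We use three standard concentration bounds. In the first two, $G$ is an $N\times p$ matrix with independent mean-zero rows.

- **(F1)** If the rows are isotropic with bounded sub-Gaussian norm, then with probability at least $1-2e^{-u^2}$, every unit vector $z$ satisfies $\big|\|Gz\|-\sqrt N\big|\le C(\sqrt p+u)$ (Vershynin, 2018, Theorem 4.6.1).
- **(F2)** If the rows have sub-Gaussian norm at most $\sigma$, then $\|G\|\le C\sigma(\sqrt N+\sqrt p+u)$ with probability at least $1-2e^{-u^2}$. Indeed, $v^\top Gz$ is $C\sigma$-sub-Gaussian for unit vectors $v,z$, and a union bound over $1/4$-nets of sizes $9^N$ and $9^p$ gives the claim.
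- **(F3)** Let $N_i$ be independent PSD $p\times p$ matrices with $\|N_i\|\le\alpha$ and $\sum_i\mathbb EN_i\succeq\lambda I_p$. Then $\lambda_{\min}(\sum_iN_i)\ge2\lambda/3$ with probability at least $1-pe^{-\lambda/(18\alpha)}$ (Tropp, 2012, Theorem 1.1).

The last step of the algorithm is standard propose-test-release.

**Lemma A.1.** Let $h$ and $\hat P$ be functions of the dataset. Suppose that, for all neighbors $S,S'$,

- $|h(S)-h(S')|\le3$, and
- $h(S)\ge3$ implies $\hat P(S)=\hat P(S')$.

Then step 4 of Algorithm 1 is $(\epsilon,\delta)$-DP. If $h(S)\ge t$, it publishes $\hat P(S)$ with probability at least $1-\zeta/2$.

*Proof.* If $\hat P(S)=\hat P(S')$, the two outputs are the same post-processing of the $\epsilon$-DP Laplace mechanism. Otherwise both scores are below $3$, so each run publishes $\perp$ with probability at least $1-\delta/2$. The last claim follows from the Laplace tail bound and the definition of $t$. ∎

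Call a family $I$ *$(t,\Gamma)$-spread* if $\|\sum_{i\in T}X_i^\top X_i\|\le\Gamma$ for every $T\subseteq I$ with $|T|\le t$.

**Lemma A.2.** A compatible family is $(t,\alpha+\beta t)$-spread. In any $(t,\Gamma)$-spread family,
$$\max_i\|e_i\|\le g\ \text{ and }\ \sum_i\|e_i\|^2\le g^2t\quad\Longrightarrow\quad\big\|[X_i^\top e_i]\big\|\le g\sqrt\Gamma.\tag{8}$$

*Proof.* The matrix $\sum_{i\in T}X_i^\top X_i$ has the same norm as the block matrix $(X_iX_j^\top)_{i,j\in T}$. Its diagonal blocks have norm at most $\alpha$ and its other blocks have norm at most $\beta$. This gives the first claim.

For (8), we have $\sum_iX_i^\top e_ie_i^\top X_i\preceq\sum_i\|e_i\|^2X_i^\top X_i$. The vector $(\|e_i\|^2/g^2)_i$ is a convex combination of indicators of sets of size at most $t$. ∎

## B Level Zero Forces Exact Recovery

This appendix and the next make no distributional assumption.

**Lemma B.1.** Let $I$ be $(t,\Gamma)$-spread with $\Gamma\le\Lambda/2$, and suppose that $\lambda_{\min}(\sum_{i\in F}A_i^*A_i)\ge\Lambda$. Then every $R\in\mathcal H$ with $\|R\|_F\le\sqrt{t\Lambda/2}$ can be written as
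$$R=\sum_{i\in F}A_i^*c_i,\qquad\max_i\|c_i\|\le1,\qquad\sum_i\|c_i\|^2\le t.$$

*Proof.* The set of such sums is compact and convex. It suffices to show that its support function is at least $\sqrt{t\Lambda/2}$ at every $Z\in\mathcal H$ with $\|Z\|_F=1$.

Put $u_i=A_iZ$, and let $T$ index the $\min(t,|F|)$ largest values of $\|u_i\|$. Since $\|u_i\|\le\|X_iZ\|_F$, we have $\sum_{i\in T}\|u_i\|^2\le\Gamma$. Hence
$$\nu^2:=\frac1t\sum_{i\in F\setminus T}\|u_i\|^2\ge\frac\Lambda{2t}.$$
In particular $T\ne F$, so $|T|=t$.

If $\|u_i\|\ge\nu$ for all $i\in T$, take $c_i=u_i/\|u_i\|$ on $T$ and $c_i=0$ elsewhere. Otherwise $\|u_i\|<\nu$ for all $i\notin T$, and we take $c_i=u_i/\nu$ off $T$ and $c_i=0$ on $T$. In both cases $c$ satisfies the constraints, and $\sum_i\langle c_i,u_i\rangle\ge t\nu\ge\sqrt{t\Lambda/2}$. ∎

**Lemma B.2.** Let $I$ be $(t,\Gamma)$-spread with $\Gamma\le10^{-6}\Lambda$, and let $\|y_i\|\le2$ for all $i\in I$. If $P$ has level $0$ on $I$, then
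$$f_I(M)-f_I(P)\ge\frac\Lambda4\|M-P\|_F^2\qquad\text{for all }M\in\mathcal F.$$

*Proof.* For $\ell=0$, every block of $Y$ other than $Y_{00}$ vanishes. Therefore
$$\psi_0(F)=\lambda_{\min}\Big(\sum_{i\in F}A_i^*A_i\Big),\qquad\rho_0((R_i))=\Big\|\sum_iR_i\Big\|_F.\tag{9}$$
Take $(\omega_i,a_i)$ attaining $\varphi_0(F)$, and set $\omega_i=0$ and $a_i=0$ for $i\in I\setminus F$. Put $\pi_i=1-\omega_i$. By (6), $\sum_{i\in I}\pi_i\le t$. We modify the $a_i$ into maximizers of (4) at $M=P$.

*Step 1: complete the certificate.* For $i\in F$,
$$2\langle a,y_i\rangle-a^\top X_iPX_i^\top a=\|w_i\|^2-\|B^\top X_i^\top a-w_i\|^2.$$
So every $a$ with $\|a\|\le10$ and $B^\top X_i^\top a=w_i$ is a maximizer. One such vector is
$$b_i=X_iB(B^\top X_i^\top X_iB)^{-1}w_i,$$
which has norm at most $2$. For $i\notin F$, let $b_i$ be any maximizer.

Put $v_i=B^\top X_i^\top b_i$. For $i\in F$ we have $v_i=w_i$. For $i\notin F$, the inequality $f_i(P)\ge0$ gives $\|v_i\|^2\le2\langle b_i,y_i\rangle\le40$. Thus $\|v_i\|\le7$ for all $i$.

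Let $a_i'=a_i+\pi_ib_i$. Then $B^\top X_i^\top a_i'=v_i$ for all $i\in I$. Moreover $\|a_i'\|\le9$ on $F$, and $a_i'=b_i$ off $F$.

*Step 2: cancel the off-diagonal block.* Let $R=\sum_{i\in I}P^\perp X_i^\top a_i'v_i^\top\in\mathcal H$. By (5), (9) and (8),
$$\begin{aligned}\|R\|_F&\le\tfrac12\sqrt{t\Lambda}+\big\|[\sqrt{\pi_i}X_i^\top b_i]\big\|\,\big\|[\sqrt{\pi_i}v_i]\big\|_F\\&\le\tfrac12\sqrt{t\Lambda}+70\sqrt{t\Gamma}\ \le\ \sqrt{t\Lambda/2}.\end{aligned}$$
Apply Lemma B.1 to $-R$ to obtain $(c_i)_{i\in F}$. Set $\hat a_i=a_i'+\Pi_ic_i$ on $F$ and $\hat a_i=b_i$ off $F$. Since $B^\top X_i^\top\Pi_i=0$ and $\|c_i\|\le1$, each $\hat a_i$ is a maximizer, and $B^\top X_i^\top\hat a_i=v_i$.

Let $Q=[X_i^\top\hat a_i]$ and $G=QQ^\top$. Then
$$P^\perp GB=R+\sum_{i\in F}A_i^*c_i=0,\qquad B^\top GB=\sum_{i\in I}v_iv_i^\top\succeq\Lambda I_k.$$
By (5) and two applications of (8),
$$\|P^\perp Q\|\le\tfrac12\sqrt\Lambda+10\sqrt\Gamma+\sqrt\Gamma\le\sqrt{\Lambda/2}.$$

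*Step 3: curvature.* Substituting $\hat a_i$ into (4) gives $f_I(M)-f_I(P)\ge\langle G,P-M\rangle$. Since $G$ is block diagonal with respect to $P$,
$$\langle G,P-M\rangle\ge\Lambda\,\mathrm{tr}\big(P(I_d-M)\big)-\frac\Lambda2\mathrm{tr}(P^\perp M)=\frac\Lambda2\big(k-\mathrm{tr}\,PM\big).$$
Finally, $\mathrm{tr}\,M^2\le k$ implies $\|M-P\|_F^2\le2(k-\mathrm{tr}\,PM)$. ∎

## C Privacy Analysis

Call two families *adjacent* if they are equal or one is obtained from the other by inserting one client.

**Lemma C.1.** For neighbors $S$ and $S'$, there is a compatible family adjacent to the output of the filter on $S$ and to its output on $S'$.

*Proof.* Let $u$ be the changed client. Consider the run of the filter in which $u$ is absent from the start. It is the same for $S$ and $S'$, and its output is compatible. We compare it with the run on $S$. The comparison with $S'$ is identical.

Before any pair is visited, the two sets of present clients are equal or differ by $u$. If they are equal, they remain equal. Suppose that one set is the other together with one extra client $x$. A pair not containing $x$ is treated identically in both runs. A pair $\{x,j\}$ either changes nothing, or removes $x$ and $j$ from the larger set only. In the second case the sets now differ exactly by $j$. Hence the sets remain adjacent throughout. ∎

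**Lemma C.2.** If $P$ has level $\ell\ge1$ on a family, then it has level $\ell-1$ on every adjacent family.

*Proof.* Let $u$ be the inserted or deleted client. If $u$ is not fitted, then $F$ is unchanged and $|I|$ changes by one, so the claim follows from monotonicity in $\ell$.

Otherwise the two fitted sets are $F$ and $F'=F\cup\{u\}$. The first entry of (6) changes by at most $\|w_u\|^2\le1$.

*Insertion.* Removing row and column $u$ maps $\mathcal Y^p_\ell(F')$ into $\mathcal Y^p_\ell(F)$, because all blocks are PSD. The conditions $Y\succeq0$ and $Y_{0u}=Y_{uu}$ imply $Y_{00}-Y_{uu}\succeq0$. So the term of $u$ in $\psi_\ell(F')$ is nonnegative, and $\psi_\ell(F')\ge\psi_\ell(F)$.

The same map shows that appending $R_u=0$ does not increase $\rho_\ell$. Taking $\omega_u=0$ and $a_u=0$ gives $\varphi_\ell(F')\ge\varphi_\ell(F)$. Since $|I|$ grows by one, level $\ell-1$ holds.

*Deletion.* Given $Y\in\mathcal Y^p_{\ell-1}(F)$, define row and column $u$ to be copies of row and column $0$. The new matrix is PSD. Each sum $\sum_jY_{ij}$ gains the term $Y_{iu}=Y_{i0}=Y_{ii}$, and the constraints for $u$ are those for $0$. So the new matrix belongs to $\mathcal Y^p_\ell(F')$.

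For this matrix, all terms involving $u$ vanish in the objectives defining $\psi$ and $\rho$. Therefore
$$\psi_{\ell-1}(F)\ge\psi_\ell(F'),\qquad\rho_{\ell-1}((R_i)_{i\in F})\le\rho_\ell((R_i)_{i\in F'}).$$
Removing a column does not increase an operator norm. Dropping $(\omega_u,a_u)$ from a solution of (5) thus gives $\varphi_{\ell-1}(F)\ge\varphi_\ell(F')-1$. Since $|I|$ decreases by one, level $\ell-1$ holds. ∎

**Proof of Theorem 5.2.** By (7) and Lemmas A.2 and B.2, a projector that has any level on a compatible family is the unique minimizer of the convex program for that family. Hence $h$ is the largest level of *any* projector on $I$, or $0$ if there is none.

Let $S,S'$ be neighbors with $h(S)\ge2$. By Lemma C.1 and two applications of Lemma C.2, $\hat P(S)$ has level $h(S)-2$ on the filtered family of $S'$. It follows that $\hat P(S')=\hat P(S)$ and $h(S')\ge h(S)-2$.

The last inequality is trivial when $h(S)<2$. By symmetry, $|h(S)-h(S')|\le2$ for all neighbors. Lemma A.1 completes the proof. ∎

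## D Utility Analysis

### D.1 The relaxations lose little on compatible families

**Lemma D.0.** Let $I$ be compatible and let $\Gamma=\alpha+\beta t$. Then $\psi_t(F)\ge\psi_0(F)-\Gamma$. Moreover, if $R_i=P^\perp X_i^\top a_iw_i^\top$ with $\|a_i\|\le7$, then
$$\rho_t((R_i))\le\Big\|\sum_iR_i\Big\|_F+7\sqrt{t\Gamma}.$$

*Proof.* We have $A_iA_j^*=\langle w_i,w_j\rangle\Pi_iX_iX_j^\top\Pi_j$. Its norm is at most $\alpha$ for $i=j$ and at most $\beta$ otherwise.

Let $Y\in\mathcal Y_t^p(F)$, and factor it as $Y_{ij}=\xi_i\xi_j^\top$, so that $\|\xi_0\|_F=1$. Put $N_i=A_i^*A_i$ and
$$\sigma=\sum_{i\in F}\langle N_i,Y_{ii}\rangle=\sum_{i\in F}\langle N_i,Y_{i0}\rangle=\Big\langle\xi_0,\sum_{i\in F}N_i\xi_i\Big\rangle.$$
Since $Y_{ij}=Y_{ji}$ is PSD,
$$\begin{aligned}\langle N_i\xi_i,N_j\xi_j\rangle&=\big\langle A_iY_{ij}^{1/2},\,(A_iA_j^*)A_jY_{ij}^{1/2}\big\rangle\\&\le\tfrac12\|A_iA_j^*\|\big(\langle N_i,Y_{ij}\rangle+\langle N_j,Y_{ij}\rangle\big).\end{aligned}$$
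Summing over $i,j$ and using $\sum_jY_{ij}\preceq tY_{ii}$ gives
$$\sigma^2\le\Big\|\sum_iN_i\xi_i\Big\|_F^2\le(\alpha+\beta t)\sigma.$$
So $\sigma\le\Gamma$. The objective of $\psi_t$ equals $\langle\sum_iN_i,Y_{00}\rangle-\sigma$, which is at least $\psi_0(F)-\Gamma$.

Now let $Y\in\mathcal Y_t^1(F)$ have Gram vectors $\xi_i$. Its entries are nonnegative, with $\sum_{i\in F}Y_{ii}\le t$ and $\sum_{i,j\in F}Y_{ij}\le t^2$. Removing the projection $P^\perp$ can only increase the norm, so
$$\Big\|\sum_iR_i\otimes\xi_i\Big\|_F^2\le\sum_{i,j}Y_{ij}\langle w_i,w_j\rangle\,a_i^\top X_iX_j^\top a_j\le49(\alpha t+\beta t^2).$$
The second claim follows from the triangle inequality. ∎

### D.2 Random data have a certificate

From now on in this appendix, Assumptions 5.1–5.3 hold, $B=B^*$, $P=P^*$, and the $w_i$ are the heads in (3). The constant in Assumption 5.3 is chosen after $C_1$.

**Lemma D.1.** For a sufficiently large constant $C_1$, the following hold with probability at least $1-\zeta/4$.

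(a) All singular values of every $X_iB$ lie in $[1/2,2]$.

(b) $\|\sum_{i\in T}X_i^\top X_i\|\le C_1(d/m+|T|)$ for every $T\subseteq[n]$.

(c) The family $[n]$ is compatible.

(d) $\lambda_{\min}(\sum_{i=1}^nA_i^*A_i)\ge2\Lambda$.

*Proof.* For (a), apply (F1) to $\sqrt mX_iB$ with $u=C\sqrt L$, and use $m\ge C(k+L)$.

For (b), apply (F1) to the $m|T|$ features of the clients in $T$, with $u^2=C|T|L$. Take a union bound over the at most $n^{|T|}$ sets of each size, and use $m\ge L$.

For (c), the argument for (b) gives $\|X_j\|^2\le CD$, and (a) gives $\|y_j\|\le2$. Given $X_j$, the $m\times m$ matrix $X_iX_j^\top$ has independent mean-zero rows with sub-Gaussian norm at most $C\|X_j\|/\sqrt m$. By (F2) with $u=C\sqrt L$, its norm is at most $C\|X_j\|\le C_1\sqrt D$.

For (d), let $E_i$ be the event that $\|X_i\|^2\le\alpha$ and $\sigma_{\min}(X_iB)\ge1/2$. By (F1), $\Pr[E_i^c]\le4e^{-cm}$. Let $z$ be a unit vector with $B^\top z=0$. On $E_i$,
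$$\|\Pi_iX_iz\|^2\ge\|X_iz\|^2-4\|B^\top X_i^\top X_iz\|^2.$$
We have $\mathbb E\|X_iz\|^2=1$ and $\mathbb E\|X_iz\|^4\le C$. The vector $B^\top X_i^\top X_iz$ is an average of $m$ independent mean-zero vectors, each with second moment at most $Ck$. Hence
$$\mathbb E\big[\mathbf 1_{E_i}\|\Pi_iX_iz\|^2\big]\ge1-Ce^{-cm/2}-Ck/m\ge3/4.$$
By (3), for every $Z\in\mathcal H$,
$$\sum_i\mathbb E\big[\mathbf 1_{E_i}\|A_iZ\|^2\big]\ge\tfrac34\sum_i\|Zw_i\|^2\ge3\Lambda\|Z\|_F^2.$$
Apply (F3) to the operators $\mathbf 1_{E_i}A_i^*A_i$. Claim (d) fails with probability at most $dk\,e^{-\Lambda/(6\alpha)}$, which is at most $\zeta/16$ by Assumption 5.3. ∎

**Lemma D.2.** With probability at least $1-\zeta/2$, the conclusions of Lemma D.1 hold and there are $a_1,\dots,a_n\in\mathbb R^m$ with
$$\begin{gathered}B^\top X_i^\top a_i=w_i,\qquad\|a_i\|\le7,\\\big\|[P^\perp X_i^\top a_i]\big\|\le\tfrac12\sqrt\Lambda,\qquad\Big\|\sum_iP^\perp X_i^\top a_iw_i^\top\Big\|_F\le1.\end{gathered}$$

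*Proof.* Let $W=[w_i]$ and $V=W^\top(WW^\top)^{-1}W$. By (3), every column of the projector $V$ has norm at most $1/(2\sqrt\Lambda)$.

*Construction.* Let $J=\lceil\log_2(3n\sqrt\alpha)\rceil=O(L)$. From each client's samples take disjoint batches of sizes
$$m_r=\big\lfloor m(2^{-r}+1/J)/2\big\rfloor,\qquad r=1,\dots,J.$$
These sizes sum to at most $m$. Since $m\ge2J$, they satisfy $m_r\ge m(2^{-r}+1/J)/4$. Let $X_{i,r}$ be $X_i$ with all rows outside batch $r$ set to zero.

Starting from $\Delta^0=BW$, define
$$a_i^r=\frac m{m_r}X_{i,r}\Delta_i^{r-1},\qquad N^r=[X_i^\top a_i^r]-\Delta^{r-1},\qquad\Delta^r=-PN^r-P^\perp N^rV.$$
Here $\Delta_i^r$ and $N_i^r$ denote columns. Write $\eta_r=\max_i\|\Delta_i^r\|$, so that $\eta_0\le1$.

*One round.* Condition on the batches before $r$, and write $\eta=\eta_{r-1}$. The columns of $N^r$ are independent, and
$$N_i^r=\frac1{m_r}\sum_{j\in\text{batch }r}\big(x_{ij}\langle x_{ij},\Delta_i^{r-1}\rangle-\Delta_i^{r-1}\big).$$
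Replace each scalar $\langle x_{ij},\Delta_i^{r-1}\rangle$ by zero when its absolute value exceeds $C\eta\sqrt L$. Each replacement has probability at most $e^{-10L}$. By Cauchy–Schwarz, it shifts the mean of a summand by a vector of norm at most $C\eta e^{-5L}$.

After truncation and centering, each column has sub-Gaussian norm at most $C\eta\sqrt{L/m_r}\le C\eta L/\sqrt m$. Apply (F2) with $u=C\sqrt L$ to the whole matrix, and to the image of each column under $B^\top$. The mean shifts are absorbed in the constants. Using Assumption 5.3, we obtain
$$\|N^r\|\le C\eta L\sqrt{\frac{n+d}m}\le\frac{\eta\sqrt\Lambda}8,\qquad\max_i\|PN_i^r\|\le C\eta L\sqrt{\frac{k+L}m}\le\frac\eta4.$$
In addition, (F1) with $p=1$ gives $\|a_i^r\|^2\le2(m/m_r)\eta^2$ for all $i$. By a union bound, with probability at least $1-\zeta/4$ no truncation occurs and these bounds hold in every round.

On this event, $\eta_r\le\eta_{r-1}/4+\eta_{r-1}/16$. Consequently,
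$$\eta_r\le2^{-r},\qquad\sum_r\|N^r\|\le\sqrt\Lambda/4,\qquad\|a_i^r\|^2\le32\cdot2^{-r}.$$
The vectors $a_i^1,\dots,a_i^J$ have disjoint supports, so $\bar a_i=\sum_ra_i^r$ has norm at most $\sqrt{32}$. Since $N^r+\Delta^r=P^\perp N^r(I_n-V)$, summing over $r$ gives
$$[X_i^\top\bar a_i]=BW-\Delta^J+P^\perp\Big(\sum_rN^r\Big)(I_n-V).$$

*Final correction.* Intersect with the event of Lemma D.1, and put
$$e_i=X_iB(B^\top X_i^\top X_iB)^{-1}B^\top\Delta_i^J,\qquad a_i=\bar a_i+e_i.$$
Then $\|e_i\|\le2^{1-J}$, so $\|a_i\|\le7$. Also $B^\top X_i^\top a_i=w_i$, and
$$[P^\perp X_i^\top a_i]=P^\perp\Big(\sum_rN^r\Big)(I_n-V)+E,\qquad E=\big[P^\perp(X_i^\top e_i-\Delta_i^J)\big].$$
Each column of $E$ has norm at most $(2\sqrt\alpha+1)2^{-J}\le1/n$. The left side therefore has operator norm at most $\sqrt\Lambda/4+1\le\sqrt\Lambda/2$. Finally, $(I_n-V)W^\top=0$, so
$$\Big\|\sum_iP^\perp X_i^\top a_iw_i^\top\Big\|_F=\|EW^\top\|_F\le1.\qquad∎$$

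**Proof of Theorem 5.1.** Work on the event of Lemma D.2. The filter discards nobody, and $P^*$ fits every client, so $F=I=[n]$. Put $\Gamma=\alpha+\beta t$. By (7), $t\le\Gamma\le10^{-6}\Lambda$. We check the three entries of (6) for $\ell=t$.

- The first is at least $3\Lambda\ge t$, by (3).
- The second is at least $\Lambda-\Gamma\ge t$, by Lemmas D.0 and D.1(d).
- For the third, take $\omega_i=1$ and the $a_i$ of Lemma D.2. Lemma D.0 gives $\rho_t\le1+7\sqrt{t\Gamma}\le\frac12\sqrt{t\Lambda}$. So $\varphi_t=n$, and the third entry equals $t$.

Thus $P^*$ has level $t$. By Lemma B.2, $\hat P=P^*$ and $h=t$. By Lemma A.1, $P^*$ is published except with additional probability $\zeta/2$. Lemma D.1(a) shows that each client's least-squares solution on the range of $P^*$ is unique, so it equals the true regressor. ∎

## E Proofs of the Optimality Results

### E.1 Proof of Theorem 5.3

Call $G\subseteq[n]$ *stable* if $|G|>n-t$ and there is one matrix that is the unique minimizer of $f_I$ over $\mathcal F$ for every $I\subseteq G$ with $|I|\ge n-2t$. Two stable sets intersect in at least $n-2t$ clients, so they have the same minimizer. Call it $\hat P$.

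Let $h$ be the maximum of $|G|-(n-t)$ over stable sets. If there are none, put $h=0$ and $\hat P=\perp$. Then run step 4 of Algorithm 1. Only the $n^{O(t)}$ sets of size at least $n-2t$ need to be examined.

*Privacy.* Suppose that $h(S)\ge2$. Removing the changed client from a largest stable set gives a stable set for the neighbor $S'$, with the same minimizer. So $h$ has sensitivity one, and Lemma A.1 applies.

*Utility.* Work on the event of Lemma D.2. By Lemma D.1(b), every family is $(2t,\Gamma')$-spread with $\Gamma'=C_1(d/m+2t)$. The hypotheses give $\Gamma'\le10^{-6}\Lambda$. For every $I$ with $|I|\ge n-2t$,
$$\lambda_{\min}\Big(\sum_{i\in I}w_iw_i^\top\Big)\ge4\Lambda-2t,\qquad\psi_0(I)\ge2\Lambda-\Gamma'.$$
Applying (8) to the removed clients, the vectors of Lemma D.2 satisfy
$$\Big\|\sum_{i\in I}P^{*\perp}X_i^\top a_iw_i^\top\Big\|_F\le1+7\sqrt{2t\Gamma'}\le\tfrac12\sqrt{2t\Lambda}.$$
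Thus $P^*$ has level $0$ on $I$, with $2t$ in place of $t$. Lemma B.2 holds for any positive integer $t$, so $P^*$ is the unique minimizer of $f_I$. Hence $[n]$ is stable and $h=t$. Lemma A.1 completes the proof. ∎

### E.2 Proof of Theorem 5.4

Let $g=n/K$. Assign each of the $k$ standard basis vectors of $\mathbb R^k$ as the head of $g$ clients, and give the remaining clients head zero. This satisfies (3).

Fix the last $k-1$ columns of $B^*$. The first column $b$ ranges over the unit sphere of their orthogonal complement, which has dimension $p=d-k+1\ge8$. Only $g$ clients have labels that depend on $b$. The distance between two such representations is the sine of the angle between their first columns.

*The statistical bound.* Suppose that $gm\le p/8$, and draw $b$ uniformly. The data reveal exactly the projection $b_\parallel$ of $b$ onto a $gm$-dimensional subspace that is independent of $b$. Given the data, the remaining component is uniform on a sphere in dimension $p-gm$.

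Let $b'$ be a conditionally independent copy of $b$, given the data and the algorithm's randomness. Then
$$\mathbb E\langle b,b'\rangle^2\le\mathbb E\|b_\parallel\|^2+\frac1{p-gm}\le\frac18+\frac17.$$
By Jensen's inequality, the output is within $\epsilon_a$ of both representations with probability at least $4/9$. On that event $\langle b,b'\rangle^2\ge24/25$. Since $\frac49\cdot\frac{24}{25}>\frac18+\frac17$, this is a contradiction. Hence $gm>p/8$.

*The privacy bound.* For $\epsilon_a>0$, a volume argument gives $N\ge(5\epsilon_a)^{-(d-k)}$ points $z_j$ in the unit ball of $\mathbb R^{p-1}$ with pairwise distances at least $5\epsilon_a$. For $\epsilon_a=0$, take any $N$ distinct points, and let $N\to\infty$ at the end.

Let $b_j$ be the unit vector in the direction $(1,z_j)$. The sine of the angle between $b_i$ and $b_j$ is at least $\|z_i-z_j\|/2>2\epsilon_a$. So the events $E_j$, that the output is within $\epsilon_a$ of representation $j$, are disjoint. Some $E_j$ therefore has probability at most $1/N$ on instance $1$.

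Couple instances $1$ and $j$ by using the same features. They differ in at most $g$ clients, so (2) gives
$$\tfrac23\le e^{g\epsilon}(1/N+\delta/\epsilon)\le2e^{g\epsilon}\max\{1/N,\ \delta/\epsilon\}.$$
Taking logarithms proves the claim. ∎

### E.3 Proof of Proposition 5.1

Draw $\theta$ uniformly from the shell $\{1/2\le\|\theta\|\le1\}$. Distribute the rows of $X$ and the labels $X\theta$ among the clients, and accept if the algorithm returns $\mathrm{span}(\theta)$. The first property is the hypothesis on the algorithm.

Suppose that $Xv$ has $g$ nonzero entries. Write $\theta=\theta_0+\tau v$ with $\theta_0\perp v$. Almost surely $\theta_0\ne0$, and $\tau$ has a density given $\theta_0$. The lines $\mathrm{span}(\theta_0+\tau v)$ are distinct for distinct $\tau$. On the dataset labelled by $\theta_0$, the algorithm therefore returns such a line with positive probability for at most countably many $\tau$.

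The datasets labelled by $\theta$ and by $\theta_0$ differ in at most $g$ clients. By (2), the test accepts with probability at most $e^{g\epsilon}\delta/\epsilon\le0.1$. ∎

## F Discussion on Finite Precision

Suppose that the $X_i$, the $y_i$ and the thresholds $\alpha,\beta,\Lambda$ are rational. Suppose also that the entries of $P^*$ are rational with denominators at most $2^b$, for a public $b$. Define $h$ using only projectors with this property. The proofs in Appendices C and D are unchanged. We show that approximate optimization suffices.

*The candidate.* Use the ellipsoid method to minimize $f_I$ over $\mathcal F$ to within $\Lambda2^{-4b-6}$. Round each entry to the nearest fraction with denominator at most $2^b$, by continued fractions, and call the result $\hat P$. If an admissible projector $P$ has level $0$, Lemma B.2 places the approximate minimizer within $2^{-2b-2}$ of $P$. The rounding then returns $P$ exactly. Rational linear algebra decides whether $\hat P$ is a rank-$k$ projector and determines its fitted set.

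*The score.* For $\ell\ge2$, the feasible sets in Section 4 are bounded and strictly feasible relative to their linear equalities.

- For $\mathcal Y^p_\ell$, take $Y_{ij}=\mathbb E[\chi_i\chi_j]I_p/p$, where $\chi_0=1$ and $\chi$ indicates a uniformly random subset of $F$ of size at most two.
- For (5), take $\omega_i=\eta$ and $a_i=\eta b_i$, with $b_i$ as in Lemma B.2 and $\eta$ inverse polynomial. The equalities have the rational form $PX_i^\top a_i=\omega_iBw_i$.

The ellipsoid method therefore estimates the left side of (6) from above, with error less than one, in polynomial time. Let $\tilde h$ be the largest $\ell\in\{2,\dots,t\}$ whose estimate is at least $\ell$. Put $\tilde h=1$ if there is no such $\ell$, or if $\hat P$ is not a rank-$k$ projector.

Every true level $\ell\ge2$ is accepted. Conversely, acceptance at $\ell$ implies level $\ell-1$, by monotonicity. Hence $h\le\tilde h\le h+1$. It follows that $\tilde h$ has sensitivity at most three. Moreover, $\tilde h\ge3$ implies $h\ge2$, so every neighbor has the same candidate.

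Lemma A.1 applies to $\tilde h$. Theorems 5.1 and 5.2 therefore hold for this implementation, which computes the candidate and the score in time polynomial in $b$ and the input length.
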